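\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}_{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\dP}{d_{\mathrm{Pro}}}

\title{Qualitative Robustness of Support Vector Machines:\\
       A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hable and Christmann proved that support vector machines with a continuous,
convex, Lipschitz loss and a bounded, continuous kernel are qualitatively
robust. This article proves their theorem, in full generality, in about one
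page. Strong convexity bounds the squared distance between two empirical
support vector machines by an average of distances between corresponding
data points. If the two samples are coupled point by point, the expectation
of this average does not depend on the sample size, and Markov's inequality
finishes the proof. The argument needs neither compactness in function
spaces nor the theorem of Hampel and Cuevas, and it gives an explicit bound
which holds for every sample size.
\end{abstract}

\noindent AMS Classification numbers: 62G08, 62G35

\smallskip

\noindent KEYWORDS: Support vector machines, qualitative robustness,
coupling, strong convexity, Prokhorov metric

\section{A Short Introduction}\label{sec-intro}

In classification and regression, data $(x_1,y_1),\dots,(x_n,y_n)$ are used
to learn a function which predicts an output $y$ from an input $x$. A
support vector machine (SVM) does so by solving
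\begin{equation}\label{eq-svm}
  \min_{f\in H}\;\frac1n\sum_{i=1}^n L\big(x_i,y_i,f(x_i)\big)
  +\lambda\|f\|_H^2
\end{equation}
for a loss function $L$, a reproducing kernel Hilbert space (RKHS) $H$ and a
number $\lambda>0$. Real data contain rounding errors and outliers. One
therefore asks that a small change in the law of the observations cause
only a small change in the law of the solution, however large $n$ is. This
is \emph{qualitative robustness} in the sense of \citet{hampel1971} and
\citet{cuevas1988}.

\citet{hable2011} showed that SVMs have this property. Their proof has two
stages. The first shows that the SVM depends continuously on the underlying
probability measure. It combines uniform tightness, the Arzel\`a--Ascoli
theorem, weak compactness in $H$, two semicontinuity arguments and a passage
from weak to strong convergence. The second stage quotes the generalization
of Hampel's theorem in \citet[Theorem 2]{cuevas1988}, which supplies the
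uniformity in $n$. Hable and Christmann also give a shortcut for the first
stage, but it requires a continuously differentiable loss and so excludes
the hinge, pinball and $\varepsilon$-insensitive losses.

The later results known to us do not give a shorter proof in this
generality. \citet{gensler2020} treat pairwise learning with twice
differentiable losses. \citet[Theorem 3.1]{zhang2024} allow nonsmooth losses
which need not be Lipschitz, but consider Euclidean inputs, large $n$ and
distributions satisfying a moment bound. Their Theorems 4.3 and 4.4, which
are the closest in form to the estimate below, give Kantorovich bounds for
all $n$ and assume differentiability.

Here, both stages are replaced by a direct comparison of two samples. We
measure the distance $\rho(z,z')$ between two data points by how differently
they score the functions in a fixed ball of $H$. The solutions $f$ and $f'$
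of (\ref{eq-svm}) for samples $(z_i)$ and $(z_i')$ then satisfy
\[
  \|f-f'\|_H^2\;\le\;\frac{2}{\lambda}\cdot\frac1n\sum_{i=1}^n\rho(z_i,z_i')\,,
\]
whether or not $L$ is differentiable. If the pairs $(z_i,z_i')$ are
identically distributed, taking expectations removes $n$.

The ingredients are classical, and the contribution of this article is to
combine them into a short proof. Adding two optimality inequalities is the
stability argument of \citet{bousquet2002}; see also
\citet[\S\,4.4]{bonnans2000}. Distances generated by the integrands of an
optimization problem are standard in stochastic programming
\citep{rachev2002}, and the link between equicontinuous classes and weak
convergence goes back to \citet{rao1962}. Couplings underlie the usual proofs
of Hampel-type theorems (see, e.g., \citealp{zaehle2016}), and
\citet{boente1987} relate robustness to stability under changes of the
sample. Passing from an estimate for two samples to an estimate for two
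laws which is free of $n$ is the method of \citet{guoxu2021} and
\citet{wang2020}; \citet{guo2020} apply it to the optimal value in kernel
learning. \citet{eckstein2022} prove Wasserstein stability of kernel least
squares regression.

Section \ref{sec-setup} fixes the notation, Section \ref{sec-main} states
the results, and Section \ref{sec-conclusions} concludes. The proofs are in
the Appendix. Numbered results of \citet{hable2011} are cited from the arXiv
version, and none of them is used in the proofs.

\section{Support Vector Machines and Qualitative Robustness}\label{sec-setup}

Let $\X$ be a Polish space, let $\Y\subset\R$ be closed, and put
$\Z=\X\times\Y$, with points $z=(x,y)$. Let $L:\Z\times\R\to[0,\infty)$ be
continuous and convex in its last argument, and suppose that, for some
$|L|_1\in(0,\infty)$,
\begin{equation}\label{eq-lip}
  |L(z,t)-L(z,t')|\;\le\;|L|_1\,|t-t'|
  \qquad\forall\,z\in\Z,\;\;t,t'\in\R\,.
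\end{equation}
Let $k$ be a bounded, continuous kernel on $\X$ with RKHS $H$, and put
$\Phi(x)=k(\cdot,x)$ and $\kappa=\sup_x\sqrt{k(x,x)}$. The reproducing
property $f(x)=\langle f,\Phi(x)\rangle_H$ gives
$\|f\|_\infty\le\kappa\|f\|_H$ and
\[
  \|\Phi(x)-\Phi(x')\|_H^2\;=\;k(x,x)-2k(x,x')+k(x',x')\,.
\]
Hence $\Phi$ and all $f\in H$ are continuous, and $H$, the closed span of
$\Phi(\X)$, is separable.

As in \citet{christmann2009}, moment conditions are avoided by shifting the
loss. Put
\[
  L^*(z,t)=L(z,t)-L(z,0)\,,\qquad L_f^*(z)=L^*\big(z,f(x)\big)\,,\qquad
  c=\kappa|L|_1\,.
\]
Then $L_f^*(z)$ is continuous in $z$ and convex in $f$, and
\begin{equation}\label{eq-c}
  L_0^*=0\,,\qquad \|L_f^*-L_g^*\|_\infty\;\le\;c\,\|f-g\|_H
  \qquad\forall\,f,g\in H\,.
\end{equation}
Write $\M(E)$ for the set of Borel probability measures on a metric space
$E$. For fixed $\lambda>0$ and $\PP\in\M(\Z)$, the regularized risk is
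\[
  \mathcal{R}_{\PP}(f)\;=\;\int L_f^*\,d\PP+\lambda\|f\|_H^2\,,\qquad f\in H\,.
\]
It has a unique minimizer $S(\PP)$. This is due to \citet{christmann2009}
and is reproved below. The map $S$ is the \emph{SVM-functional}. For a sample
$D=(z_1,\dots,z_n)$ with empirical measure
$\mathbb{P}_D=\frac1n\sum_i\delta_{z_i}$, the objective in (\ref{eq-svm})
differs from $\mathcal{R}_{\mathbb{P}_D}$ by a constant. So its minimizer,
the \emph{SVM-estimator}, is
\[
  S_n(D)\;=\;S(\mathbb{P}_D)\,.
\]
We write $S_n(\PP^n)$ for the law of $S_n(D)$ when $D\sim\PP^n$.

The Prokhorov metric on $\M(E)$ is
\[
  \dP(\nu,\nu')\;=\;\inf\big\{\varepsilon>0\;\big|\;
  \nu(F)\le\nu'(F^\varepsilon)+\varepsilon\text{ for all Borel sets }F\big\}\,,
\]
where $F^\varepsilon$ is the open $\varepsilon$-neighborhood of $F$. For
separable $E$, it metrizes weak convergence. The sequence $(S_n)_{n\in\N}$ is
\emph{qualitatively robust} if, given $\PP\in\M(\Z)$ and $\varepsilon>0$, one
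can find $\delta>0$ such that every $\QQ\in\M(\Z)$ satisfies
\begin{equation}\label{eq-robust}
  \dP(\PP,\QQ)<\delta\quad\Longrightarrow\quad
  \dP\big(S_n(\PP^n),S_n(\QQ^n)\big)<\varepsilon\quad\forall\,n\in\N\,.
\end{equation}
This is the definition used by \citet[\S\,2]{hable2011}. The uniformity is in
$n$; Subsection \ref{sec-counter} shows that it cannot be extended to $\PP$.

\section{Main Results}\label{sec-main}

Our aim is a short proof of the following result of
\citet[Theorem 3.1]{hable2011}.

\begin{theorem}\label{thm-main}
Let $\X$ be Polish, $\Y\subset\R$ closed and $\lambda>0$. Suppose that the
loss $L$ is continuous, is convex in its last argument and satisfies
(\ref{eq-lip}), and that the kernel $k$ is bounded and continuous. Then
$(S_n)_{n\in\N}$ is qualitatively robust.
\end{theorem}

The original statement also assumes $L(x,y,y)=0$, which is not needed.

The proof rests on one definition. Let
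$B=\{f\in H\mid\|f\|_H\le c/\lambda\}$ and
\begin{equation}\label{eq-rho}
  \rho(z,z')\;=\;\sup_{f\in B}\big|L_f^*(z)-L_f^*(z')\big|\,,
  \qquad z,z'\in\Z\,.
\end{equation}
A \emph{coupling} of $\PP,\QQ\in\M(\Z)$ is a measure $\mu\in\M(\Z\times\Z)$
with marginals $\PP$ and $\QQ$. The transport cost belonging to $\rho$ is
\begin{equation}\label{eq-W}
  W(\PP,\QQ)\;=\;\inf\Big\{\int\rho\,d\mu\;\Big|\;
  \mu\text{ is a coupling of }\PP\text{ and }\QQ\Big\}\,.
\end{equation}

\begin{theorem}\label{thm-bound}
In the setting of Theorem \ref{thm-main}, the following hold for all
$\PP,\QQ\in\M(\Z)$ and all $n\in\N$.
\begin{itemize}
\item[(a)] $\rho$ is a bounded, continuous pseudometric on $\Z$.
\item[(b)] $S(\PP)$ exists and is unique, and
  \[\|S(\PP)-S(\QQ)\|_H^2\;\le\;\frac{2}{\lambda}\,W(\PP,\QQ)\,.\]
\item[(c)] $S_n:\Z^n\to H$ is continuous, hence measurable, and
  \[\dP\big(S_n(\PP^n),S_n(\QQ^n)\big)^3\;\le\;\frac{2}{\lambda}\,W(\PP,\QQ)\,.\]
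\end{itemize}
\end{theorem}

For any bounded, continuous pseudometric, the transport cost from $\PP$ to
$\QQ$ tends to zero as $\QQ\to\PP$ weakly (Lemma \ref{lem-coupling}). Thus
(a) and (c) give Theorem \ref{thm-main}. In the same way, (a) and (b) give
the other central result of \citet[Theorem 3.2 and Corollary 3.3]{hable2011}.

\begin{corollary}\label{cor-cont}
In the setting of Theorem \ref{thm-main}, $S$ is continuous from the weak
topology on $\M(\Z)$ to each of the norms $\|\cdot\|_H$ and
$\|\cdot\|_\infty$.
\end{corollary}

Since the bound in (c) has the same form as the bound in (b), the step from
one to the other can be repeated. This covers the bootstrap distribution
$G_n(D)=S_n\big((\mathbb{P}_D)^n\big)$, regarded as an estimator with values
in the metric space $(\M(H),\dP)$. \citet[Theorem 8(i)]{christmann2011}
proved its robustness for compact $\Z$ and large $n$. Neither restriction is
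needed.

\begin{corollary}\label{cor-boot}
In the setting of Theorem \ref{thm-main}, each $G_n$ is continuous and
\[
  \dP\big(G_n(\PP^n),G_n(\QQ^n)\big)^4\;\le\;\frac{2}{\lambda}\,W(\PP,\QQ)\,.
\]
In particular, $(G_n)_{n\in\N}$ is qualitatively robust.
\end{corollary}

\section{Conclusions}\label{sec-conclusions}

Each assumption of Theorem \ref{thm-main} has a plain role in the proof.
Convexity and the penalty control the distance between two SVMs by an
average of values of $\rho$. The Lipschitz condition and the bound on $k$
make $\rho$ bounded, which limits the effect of a small fraction of gross
errors. Continuity of $L$ and $k$ makes $\rho$ continuous, which limits the
effect of many small errors. Uniformity in $n$ comes from linearity of the
expectation, so no law of large numbers is needed, and small and large
samples are treated alike.

The ball $B$ shrinks as $\lambda$ grows, and so does the bound in Theorem
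\ref{thm-bound}(c). Robustness therefore persists for parameters $\lambda_n$
with $\inf_n\lambda_n>0$. For $\lambda_n\to0$, it fails in general
\citep[Proposition 5.2]{hable2011}.

\section{Appendix}

Subsection \ref{sec-coupling} records a standard fact on weak convergence,
Subsection \ref{sec-counter} shows that $\delta$ in (\ref{eq-robust}) has to
depend on $\PP$, and Subsection \ref{sec-proofs} gives the proofs.

\subsection{Weak Convergence and Couplings}\label{sec-coupling}

\begin{lemma}\label{lem-coupling}
Let $\rho$ be any bounded, continuous pseudometric on a Polish space $\Z$,
and define $W$ by (\ref{eq-W}). If $\PP_m\to\PP$ weakly, then
$W(\PP,\PP_m)\to0$.
\end{lemma}

Indeed, Skorokhod's representation theorem
\citep[Theorem 11.7.2]{dudley2002} says that, if $\PP_m\to\PP$ weakly on a
separable metric space, then some probability space carries random variables
$\xi_m\sim\PP_m$ and $\xi\sim\PP$ with $\xi_m\to\xi$ almost surely. Dominated
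convergence gives $W(\PP,\PP_m)\le\E\,\rho(\xi,\xi_m)\to0$.

Even this citation can be avoided. The end of Subsection \ref{sec-proofs}
derives the lemma directly from the definition of weak convergence.

\subsection{A Counterexample to Uniformity in the Distribution}
\label{sec-counter}

Take $\X=\Y=\R$, the Euclidean metric on $\Z$, $\lambda=1$,
$L(x,y,t)=|y-t|$ and $k(x,x')=h(x)h(x')$ with $h(x)=\cos(\pi x^2)$. Then
$H=\{ah\mid a\in\R\}$ and $\|ah\|_H=|a|$. Under $\PP_m=\delta_{(\sqrt m,1)}$,
problem (\ref{eq-svm}) is to minimize $|1-(-1)^ma|+a^2$, and its solution is
$a=(-1)^m/2$. Hence $\dP\big(S_n(\PP_m^n),S_n(\PP_{m+1}^n)\big)=1$ for all $m$
and $n$, although $\dP(\PP_m,\PP_{m+1})\le\sqrt{m+1}-\sqrt m\to0$.

\subsection{Proofs}\label{sec-proofs}

\textbf{Proof of Theorem \ref{thm-bound}:}

\smallskip

\textit{\underline{Part (a)}}: By (\ref{eq-rho}) and (\ref{eq-c}), $\rho$ is
a pseudometric bounded by $2c^2/\lambda$. Let $z_m=(x_m,y_m)\to z=(x,y)$.
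Every $f\in B$ takes its values in $I=[-\kappa c/\lambda,\kappa c/\lambda]$.
Inserting the term $L^*(z_m,f(x))$ between $L_f^*(z_m)$ and $L_f^*(z)$, we get
\[
  \rho(z_m,z)\;\le\;|L|_1\,\frac{c}{\lambda}\,\|\Phi(x_m)-\Phi(x)\|_H
  +\sup_{t\in I}\big|L^*(z_m,t)-L^*(z,t)\big|\,.
\]
Both terms tend to zero, because $\Phi$ is continuous and $L^*$ is uniformly
continuous on the compact set $\{z,z_1,z_2,\dots\}\times I$. By the triangle
inequality, $\rho$ is continuous on $\Z\times\Z$.

\smallskip

\textit{\underline{Part (b)}}: By (\ref{eq-c}), $\mathcal{R}_\PP$ is
continuous and $\mathcal{R}_\PP(f)\ge\lambda\|f\|_H^2-c\|f\|_H$. So
$\mathcal{R}_\PP$ is bounded below, and it exceeds $\mathcal{R}_\PP(0)=0$
outside $B$. Convexity of the loss and the parallelogram law give, for all
$f,g\in H$,
\begin{equation}\label{eq-mid}
\begin{split}
  \frac{\lambda}{2}\|f-g\|_H^2
  &\;\le\;\mathcal{R}_\PP(f)+\mathcal{R}_\PP(g)
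        -2\,\mathcal{R}_\PP\Big(\frac{f+g}{2}\Big)\\
  &\;\le\;\mathcal{R}_\PP(f)+\mathcal{R}_\PP(g)-2\inf_H\mathcal{R}_\PP\,.
\end{split}
\end{equation}
Hence minimizing sequences are Cauchy, and there is exactly one minimizer
$S(\PP)$. It lies in $B$.

Now take $f=S(\PP)$ and $g=S(\QQ)$, and add (\ref{eq-mid}) for $\PP$ and for
$\QQ$. The penalties cancel, so every coupling $\mu$ of $\PP$ and $\QQ$
satisfies
\begin{align*}
  \lambda\|f-g\|_H^2
  &\;\le\;\big(\mathcal{R}_\PP(g)-\mathcal{R}_\PP(f)\big)
         +\big(\mathcal{R}_\QQ(f)-\mathcal{R}_\QQ(g)\big)\\
  &\;=\;\int\Big[\big(L_g^*(z)-L_g^*(z')\big)
               +\big(L_f^*(z')-L_f^*(z)\big)\Big]\,\mu\big(d(z,z')\big)\\
  &\;\le\;2\int\rho\,d\mu\,.
\end{align*}

\textit{\underline{Part (c)}}: For samples $D=(z_i)$ and $D'=(z_i')$ in
$\Z^n$, the measure $\frac1n\sum_i\delta_{(z_i,z_i')}$ is a coupling of
$\mathbb{P}_D$ and $\mathbb{P}_{D'}$. So (b) yields
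\begin{equation}\label{eq-sample}
  \|S_n(D)-S_n(D')\|_H^2
  \;\le\;\frac{2}{\lambda}\,W(\mathbb{P}_D,\mathbb{P}_{D'})
  \;\le\;\frac{2}{\lambda}\cdot\frac1n\sum_{i=1}^n\rho(z_i,z_i')\,,
\end{equation}
and $S_n$ is continuous by (a).

Let $\varepsilon^3>\frac2\lambda W(\PP,\QQ)$, and choose a coupling $\mu$ of
$\PP$ and $\QQ$ with $\frac2\lambda\int\rho\,d\mu<\varepsilon^3$. Draw the
pairs $(z_1,z_1'),\dots,(z_n,z_n')$ independently from $\mu$. Then
$U=S_n(D)$ has law $S_n(\PP^n)$ and $V=S_n(D')$ has law $S_n(\QQ^n)$. Taking
expectations in (\ref{eq-sample}) gives $\E\|U-V\|_H^2<\varepsilon^3$. By
Markov's inequality, every Borel set $F\subset H$ satisfies
\[
  \Pr(U\in F)\;\le\;\Pr(V\in F^\varepsilon)
  +\Pr\big(\|U-V\|_H\ge\varepsilon\big)
  \;\le\;\Pr(V\in F^\varepsilon)+\varepsilon\,.
\]
That is, $\dP\big(S_n(\PP^n),S_n(\QQ^n)\big)\le\varepsilon$.
\hfill$\Box$

\medskip

\textbf{Proof of Theorem \ref{thm-main}:}
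If $\dP(\PP,\PP_m)\to0$, then $\PP_m\to\PP$ weakly. Theorem \ref{thm-bound}
and Lemma \ref{lem-coupling} give
\[
  \sup_{n\in\N}\,\dP\big(S_n(\PP^n),S_n(\PP_m^n)\big)^3
  \;\le\;\frac2\lambda\,W(\PP,\PP_m)\;\longrightarrow\;0
  \qquad(m\to\infty)\,.
\]
This is the sequential form of (\ref{eq-robust}).
\hfill$\Box$

\medskip

The proof of the main theorem is now complete. It remains to prove the
corollaries and to give the alternative argument for Lemma
\ref{lem-coupling}.

\medskip

\textbf{Proof of Corollary \ref{cor-cont}:}
The weak topology is metrizable, so it suffices to consider sequences. Apply
Theorem \ref{thm-bound}(a) and (b), Lemma \ref{lem-coupling} and
$\|\cdot\|_\infty\le\kappa\|\cdot\|_H$.
\hfill$\Box$

\medskip

\textbf{Proof of Corollary \ref{cor-boot}:}
Theorem \ref{thm-bound}(c) for $\mathbb{P}_D$ and $\mathbb{P}_{D'}$, together
with the second inequality in (\ref{eq-sample}), gives
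\[
  \dP\big(G_n(D),G_n(D')\big)^3
  \;\le\;\frac{2}{\lambda}\cdot\frac1n\sum_{i=1}^n\rho(z_i,z_i')\,.
\]
So $G_n$ is continuous. Let $\varepsilon>0$ with
$\varepsilon^4>\frac2\lambda W(\PP,\QQ)$, and draw the pairs $(z_i,z_i')$
independently from a coupling $\mu$ with
$\frac2\lambda\int\rho\,d\mu<\varepsilon^4$. By Markov's inequality,
$\dP(G_n(D),G_n(D'))\ge\varepsilon$ has probability at most $\varepsilon$.
The bound follows as in Part (c), and robustness follows from Lemma
\ref{lem-coupling}.
\hfill$\Box$

\medskip

\textbf{Direct proof of Lemma \ref{lem-coupling}:}
We use the standard device of matching mass within small cells. Fix
$\varepsilon>0$ and a dense sequence $(a_j)_{j\in\N}$ in $\Z$. Put $u_0=0$ and
$u_j(z)=\max_{i\le j}\big(1-\rho(z,a_i)/\varepsilon\big)^+$, so that
$u_j\uparrow1$. The functions $\varphi_j=u_j-u_{j-1}$ are continuous and
nonnegative, they sum to $1$, and $\varphi_j(z)>0$ implies
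$\rho(z,a_j)<\varepsilon$.

For $\QQ\in\M(\Z)$, let $p_j=\int\varphi_j\,d\PP$, $q_j=\int\varphi_j\,d\QQ$
and
\[
  \gamma\;=\;\sum_{j:\,p_jq_j>0}
  \frac{(\varphi_j\PP)\otimes(\varphi_j\QQ)}{\max\{p_j,q_j\}}\,,
\]
where $\varphi_j\PP$ is the measure with $\PP$-density $\varphi_j$. The
measure $\gamma$ is concentrated on $\{\rho<2\varepsilon\}$, has mass
$s=\sum_j\min\{p_j,q_j\}$, and has marginals $\gamma_1\le\PP$ and
$\gamma_2\le\QQ$. If $s<1$, add $(\PP-\gamma_1)\otimes(\QQ-\gamma_2)/(1-s)$
to it. In either case, the result is a coupling of $\PP$ and $\QQ$, and so
\[
  W(\PP,\QQ)\;\le\;2\varepsilon+(1-s)\sup\rho\,.
\]
For $\QQ=\PP_m$ and $m\to\infty$, weak convergence gives $q_j\to p_j$ for
each $j$. Thus $s\to\sum_jp_j=1$ by dominated convergence, and
$\limsup_m W(\PP,\PP_m)\le2\varepsilon$. Since $\varepsilon$ was arbitrary,
the lemma follows.
\hfill$\Box$

\end{document}
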